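\documentclass[11pt]{article}
\usepackage{times,fullpage,latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}{\noindent{\bf Proof.~}}{\hfill$\Box$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CP}{{\cal P}}
\newcommand{\CH}{{\cal H}}
\newcommand{\CJ}{{\cal J}}
\newcommand{\opt}{\text{\it opt}}

\title{Compressing Tables Without Finding the Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the benefit of an optimal column partition can be obtained in polynomial time, in the table compression framework of Buchsbaum, Fowler, and Giancarlo. For binary tables of $m$ records and $n$ columns and any $2\le k\le n$, we give a compressor that runs in time $mn^{O(k)}$. For every partition of the columns at once, it spends at most $O(k^2\log n)\sum_Y K_Y^{1/k}H(Y)+O(n^{-k})$ bits per record, plus $n^{O(k)}$ bits in all. Here $H(Y)$ is the empirical entropy of class $Y$, and $K_Y$ is the number of values that $Y$ takes. Apart from the additive terms, polynomial time thus suffices to come within a factor $O(n^\epsilon)$ of the best partition whose classes take polynomially many values. The compressor never finds a partition, and we show that finding one within a factor $n^{1/4}$ of the best is NP-hard. For training procedures that use only statistical queries, our tradeoff between effort and compression is optimal up to constant factors in the exponents. We also prove a weaker guarantee against LZ77 with window size and phrase length at most $M$. If some rearrangement of the columns gives average phrase length $w$, and the number of records exceeds a polynomial in $nM$, then a randomized variant compresses by a factor $\Omega(w^{1/3}/(nM)^\epsilon)$.
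\end{abstract}

\section{Introduction}

\subsection{Table Compression by Partitioning}

A table is a long sequence of records of one fixed length. Buchsbaum et al.~\cite{b00} found that a table often compresses much better when its columns are divided into classes and each class is compressed on its own. The classes are chosen by a training procedure. Since records vastly outnumber columns, the cost of training is spread over a great deal of data, and what matters is the number of bits per record.

Buchsbaum, Fowler, and Giancarlo \cite{bfg} cast the choice of classes as the problem of partitioning a set of variables so as to minimize a sum of entropy-like costs. Dynamic programming solves it when the classes must be intervals. For arbitrary classes, they first order the columns along a traveling salesman tour whose edge weights measure pairwise dependence. Their proofs of optimality assume that dependence is an equivalence relation. They ask for a theory that needs less structure, conjecture from experiments that the tour is nearly optimal, and leave the approximability of the problem open.

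Later work has studied heuristics that use dependencies among a few columns \cite{vv} or that code a group of columns with a common dictionary \cite{cla,rs}. There are guarantees for contiguous partitions of a text \cite{fnv} and for tables drawn from latent variable models \cite{mw}. Distributions can also be learned efficiently when each interaction involves a bounded number of variables \cite{akn,cl}. We know of no comparable guarantee against the best partition into large, arbitrarily scattered classes that may depend on one another.

\subsection{Predictive Estimates of Entropy}

If the cost of a class is its entropy and nothing else, the best partition has just one class. Partitioning helps because a compressor can learn the values of a class only when there are not too many of them. We therefore keep track of both the entropy $H(Y)$ of a class $Y$ and the number $K_Y$ of values it takes, which is the size of its dictionary.

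The purpose of training is a short encoding, and a partition is only one way to get it. Another goes back to Shannon \cite{sh}: guess each bit of a record from the preceding bits, and write down where the guesses are wrong. We ask whether a predictor that knows nothing about the classes can make few mistakes in each of them.

If a class $Y$ were known, majority vote among its remaining values would make at most $\log K_Y$ mistakes in it. When $Y$ is hidden, even naming its value takes $\log K_Y$ of its columns, and there are $n^{\Theta(\log K_Y)}$ sets of that size among $n$ columns. This is superpolynomial already for dictionaries of polynomial size. Pairwise statistics need not help, since a wide class with a small dictionary can consist of pairwise independent columns.

\subsection{Method and Results}

In Section \ref{sec:theory}, we train a predictor until its error on each variable is almost uncorrelated with every product of $O(k)$ earlier variables and earlier {\em errors}. We prove that this condition bounds the expected number of mistakes by $O(k^2K_Y^{1/k})$ in every set $Y$ of variables simultaneously. The idea is as follows. Add up the errors in $Y$, with signs given by one of its possible values. This sum behaves like a martingale, so it is about the square root of the total absolute error. For the value that actually occurs, however, there is no cancellation. If there are few possible values, the two facts are compatible only when the total error is small.

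In Section \ref{sec:tables}, we obtain our main result, Theorem \ref{thm:main}. It gives a deterministic compressor that is within a factor $O(k^2K^{1/k}\log n)$ of the best partition with dictionaries of size at most $K$. There are additive terms of $O(n^{-k})$ bits per record and $n^{O(k)}$ bits in all. Nothing is assumed about how the table was generated. For $K$ polynomial in $n$ and any fixed $\epsilon>0$, the factor is $O(n^\epsilon)$ in polynomial time.

In Section \ref{sec:lz}, we compare the same method with sliding-window LZ77, the compressor used in the experiments of \cite{bfg}, applied after the best rearrangement. Here the classes may take any number of values, and the guarantee is weaker. On long tables we obtain roughly the cube root of the compression factor.

Sections \ref{sec:np} and \ref{sec:sq} give limits. It is NP-hard to find a partition within a factor $n^{1/4}$ of the best, even if its dictionaries may be polynomially larger. The main result therefore depends on not having to produce a partition. Furthermore, training with $n^{\Theta(k)}$ statistical queries must lose a factor $K^{\Theta(1/k)}$, up to logarithmic factors. Section \ref{sec:conc} lists what remains open.

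Several of our tools are standard. The training loop is the boosting procedure of Trevisan, Tulsiani, and Vadhan \cite{ttv}, which also underlies multicalibration \cite{hkrr}. Lemma \ref{lem:moment} is a bounded-degree form of Burkholder's square function inequality, proved by his method of special functions \cite{bu}. Tradeoffs of the form $K^{1/k}$ between a number of components and an order of moments are known for separating mixtures \cite{dks,hl,kss}. Limited independence has been used before to make prediction hard \cite{sklv}. Our contribution is the use of a predictor's own errors as tests, and the resulting bound for all classes at once.

\section{Partitions of Variables and Calibrated Predictors}
\label{sec:theory}

A {\em source} is a distribution on records $x=(x_1,\ldots,x_n)\in\{-1,1\}^n$, and $\E$ denotes expectation over it. Logarithms are binary. A {\em class} is a nonempty set $Y$ of indices, and its {\em values} are the restrictions $x_Y$ that have positive probability. Let $K_Y$ be the number of values, $H(Y)$ the entropy of $x_Y$, and $p_Y$ the probability that $x_Y$ differs from its most likely value. Every value has probability at most $1-p_Y$, and every value but the most likely one has probability at most $p_Y$. Hence
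\begin{equation}
\label{eq:ent}
H(Y)\ge p_Y \qquad\text{and}\qquad H(Y)\ge p_Y\log(1/p_Y).
\end{equation}

The cost of a partition $\CP$ is $\CH(\CP)=\sum_{Y\in\CP}H(Y)$. For $K\ge2$, call $\CP$ a {\em $K$-partition} if $K_Y\le K$ for all $Y\in\CP$. Let $\opt_K$ be the least cost of a $K$-partition. We distinguish two problems.

\begin{problem}
\label{pr:part}
Find a $K$-partition of cost close to $\opt_K$.
\end{problem}

\begin{problem}
\label{pr:code}
Find an efficient code whose expected length per record is not much more than $\opt_K$.
\end{problem}

We solve Problem \ref{pr:code} with a {\em predictor}, a sequence of functions $\mu_j=\mu_j(x_1,\ldots,x_{j-1})\in[-1,1]$. It guesses $x_j=1$ if $\mu_j\ge0$ and $x_j=-1$ otherwise. A wrong guess is a {\em mistake}. The {\em residual} at $j$ is $r_j=(x_j-\mu_j)/2$. Note that
\begin{equation}
\label{eq:sign}
x_jr_j=|r_j|\le1,
\end{equation}
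and that $|r_j|\ge1/2$ at every mistake.

Fix an integer $2\le k\le n$, and put
\[
\tau=(4n)^{-5k},\qquad \theta=(4n)^{2k}\tau=(4n)^{-3k}.
\]
A {\em test} for $j$ is a product of at most $4k$ factors from $\{x_i,r_i: i<j\}$. Factors may repeat, and the empty product is allowed. There are at most $(2n)^{4k}$ tests for $j$, each with values in $[-1,1]$. The predictor is {\em calibrated} if $|\E[r_jF]|\le\tau$ for every $j$ and every test $F$ for $j$.

\subsection{Training a Predictor}

The tests for $j$ depend only on $\mu_1,\ldots,\mu_{j-1}$, so we can construct the functions one after another.

\medskip
\centerline{\bf Algorithm CALIBRATE}
\smallskip
\noindent
For $j=1,\ldots,n$, do the following.
\begin{enumerate}
\item Set $\mu_j\leftarrow0$.
\item For each test $F$ for $j$, estimate $\E[r_jF]$ to within $\tau/4$.
\item If some estimate exceeds $\tau/2$ in absolute value, let $F$ be its test and $\beta$ its sign. Replace $\mu_j$ by $\mu_j+\beta\tau F/2$, truncated to $[-1,1]$, and return to Step 2.
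\item Round the values of $\mu_j$ to the nearest multiple of $\tau$.
\end{enumerate}

\begin{lemma}
\label{lem:train}
CALIBRATE uses $n^{O(k)}$ estimates and returns a calibrated predictor. The predictor has a description of $n^{O(k)}$ bits and can be evaluated on a record in time $n^{O(k)}$.
\end{lemma}
\begin{proof}
In Step 3 we have $\beta\,\E[r_jF]>\tau/4$. Before truncation, the update replaces $r_j$ by $r_j-\beta\tau F/4$. This lowers $\E r_j^2$ by at least $\tau^2/8-\tau^2/16=\tau^2/16$, and truncation cannot increase $|r_j|$. Initially $\E r_j^2=1/4$, so there are at most $4/\tau^2$ updates for each $j$.

On reaching Step 4, all tests satisfy $|\E[r_jF]|\le3\tau/4$. Rounding changes $r_j$ by at most $\tau/4$, so the result is calibrated. It is described by the list of updates. Since finished residuals are multiples of $\tau/2$, it can be evaluated exactly with numbers of $O(k^2\log n)$ bits.
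\end{proof}

\subsection{Sums of Residuals}

If each $\mu_j$ were the true conditional mean of $x_j$, the residuals would be martingale differences. Calibration preserves the consequence of this that we need.

\begin{lemma}
\label{lem:moment}
Consider a calibrated predictor. For each $j$, let $\xi_j=\lambda_jg_jr_j$, where $\lambda_j\in[-1,1]$ is a constant and $g_j$ is either $1$ or a fixed variable $x_i$ with $i<j$. Let $S=\sum_j\xi_j$ and $Q=\sum_j\xi_j^2$. Then
\[
\E S^{2k}\le(4k)^{2k}\,\E Q^k+\theta .
\]
\end{lemma}
\begin{proof}
For real $s$ and $q\ge0$, define
\[
V(s,q)=(s^2+kq)^{k-1},\qquad U(s,q)=s^{2k}-6k^2q\,V(s,q).
\]
Let $\xi$ be real, and write $s'=s+\xi$, $q'=q+\xi^2$, and $V'=V(s',q')$. By the Cauchy--Schwarz inequality, $s^2\le(1+1/k)(s'^2+k\xi^2)$. Hence $\max(s^2,s'^2)^{k-1}\le3V'$, and Taylor's theorem gives
\[
s'^{2k}\le s^{2k}+2ks^{2k-1}\xi+6k^2\xi^2V'.
\]
Since $V$ is convex in $s$ and nondecreasing in $q$,
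\[
q'V'\ge qV(s,q)+\xi q\,\frac{\partial V}{\partial s}(s,q)+\xi^2V'.
\]
Together these yield
\begin{equation}
\label{eq:step}
U(s',q')\le U(s,q)+\xi\,G(s,q),
\end{equation}
where $G(s,q)=2ks^{2k-1}-12k^2(k-1)\,qs\,(s^2+kq)^{k-2}$.

Apply (\ref{eq:step}) with $s=\sum_{i<j}\xi_i$, $q=\sum_{i<j}\xi_i^2$, and $\xi=\xi_j$. Then $G$ is a polynomial of degree $2k-1$ in $\xi_1,\ldots,\xi_{j-1}$. As $2\le k\le n$, the absolute values of its coefficients sum to at most
\[
2kn^{2k-1}+12k^3n^2(2n^2)^{k-2}\le(2k+3k^22^k)\,n^{2k-1}\le\tfrac12\,16^kn^{2k-1}.
\]
The product of $\xi_j$ with any one monomial is $r_j$ times a test for $j$ times a constant in $[-1,1]$. Its expectation is therefore at most $\tau$ in absolute value. Summing over $j$ and using $U(0,0)=0$, we obtain $\E\,U(S,Q)\le\theta/2$.

It remains to show that $s^{2k}\le2U(s,q)+(16k^2q)^k$. If $s^2\ge15k^2q$, then
\[
6k^2qV(s,q)\le\tfrac25\bigl(1+\tfrac1{15k}\bigr)^{k-1}s^{2k}\le\tfrac12s^{2k}.
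\]
Otherwise $s^2+kq\le16k^2q$, and so $6k^2qV(s,q)\le\frac12(16k^2q)^k$. The inequality follows in both cases.
\end{proof}

\subsection{Mistakes Within a Class}

The bound in Lemma \ref{lem:moment} depends on the residuals, not on the number of variables in the sum. This lets us bound the error in a class in terms of itself, and the size of the class drops out.

\begin{theorem}
\label{thm:class}
For every source, every calibrated predictor, and every class $Y$,
\[
\E\sum_{j\in Y}|r_j|\le144\,k^2K_Y^{1/k}\,p_Y+\theta .
\]
The expected number of mistakes in $Y$ is at most twice this bound.
\end{theorem}
\begin{proof}
Let $A=\sum_{j\in Y}|r_j|$, $R=16k^2K_Y^{1/k}$, and $a=A/R$. For each value $c$ of $Y$, let $S_c=\sum_{j\in Y}c_jr_j$. By (\ref{eq:sign}), $S_c=A$ when $x_Y=c$, so $A^{2k}\le\sum_cS_c^{2k}$. Apply Lemma \ref{lem:moment} to each $S_c$, noting that $Q=\sum_{j\in Y}r_j^2\le A$. This gives
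\[
\E A^{2k}\le R^k\,\E A^k+K_Y\theta .
\]
Since $K_Y\le R^k$, it follows that $\E a^{2k}\le\E a^k+\theta/R$. We also have $a^k\le a^{2k}/2+2a$: the first term suffices if $a^k\ge2$, and the second suffices otherwise. Therefore
\begin{equation}
\label{eq:self}
\E a^{2k}\le4\,\E a+2\theta/R .
\end{equation}

Let $c$ now be the most likely value, and let $B$ be the indicator of $x_Y\ne c$. Then $S_c\ge A-2AB$. The empty test shows that $\E S_c\le n\tau\le\theta/4$. Hence $\E a\le2\,\E[aB]+\theta/(4R)$. Considering the cases $a\le3$ and $a>3$ shows that $aB\le3B+a^{2k}/27$. With (\ref{eq:self}), we get
\[
\E a\le6p_Y+\frac8{27}\,\E a+\Bigl(\frac4{27}+\frac14\Bigr)\frac\theta R .
\]
Thus $\E a\le9p_Y+\theta/R$, which is the first claim. The second holds because $|r_j|\ge1/2$ at a mistake.
\end{proof}

\section{Compression of Tables Without a Partition}
\label{sec:tables}

Let $T$ be a binary table with $m$ records and $n$ columns. Choosing one of its records uniformly defines a source, and $H(Y)$, $K_Y$, and $\opt_K$ now refer to this source. Thus $m\CH(\CP)$ is the length obtained by ideal entropy coding of each class of $\CP$, with no charge for the dictionaries or for $\CP$ itself.

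A table over an alphabet of size $\sigma$ becomes binary when each column is replaced by $\lceil\log\sigma\rceil$ columns. This preserves $H(Y)$ and $K_Y$ for every class of original columns. Running times count operations on words of $O(\log mn)$ bits.

\medskip
\centerline{\bf Algorithm PREDICT}
\begin{enumerate}
\item Run CALIBRATE, computing each expectation exactly from $T$.
\item Write $m$, $n$, $k$, and the predictor.
\item For each column, take the numbers of the records in which the predictor makes a mistake, together with $0$ and $m+1$. Write the gaps between consecutive numbers in the Elias code \cite{el}.
\end{enumerate}

The decoder restores each record from left to right. It evaluates the predictor on the bits already restored and reverses the guess at the listed places.

A gap $g$ takes at most $2\log g+1$ bits, and $\log g\le\log(1/t)+tg$ for every $t>0$. So a column with $e$ mistakes takes at most
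\begin{equation}
\label{eq:gaps}
2(e+1)\log(2/t)+2t(m+1)
\end{equation}
bits, for every $0<t\le1$.

\begin{theorem}
\label{thm:main}
Let $2\le k\le n$. PREDICT and its decoder run in time $mn^{O(k)}$. For every binary table $T$ and every partition $\CP$ of its columns, the number of bits written is at most
\[
O(k^2\log n)\cdot m\sum_{Y\in\CP}K_Y^{1/k}H(Y)\;+\;O(mn^{-k})\;+\;n^{O(k)} .
\]
\end{theorem}
\begin{proof}
The time bound and the size of the predictor follow from Lemma \ref{lem:train}. The number $m$ takes $O(\log m)=O(k\log n+mn^{-k})$ bits.

For the columns of a class $Y\in\CP$, use (\ref{eq:gaps}) with $t=\max(p_Y,\theta)/n$. By Theorem \ref{thm:class}, these columns contain at most $m(288k^2K_Y^{1/k}p_Y+2\theta)$ mistakes. Apart from $O(k\log n)$ bits per column, they therefore take
\[
O\Bigl(mk^2K_Y^{1/k}\,p_Y\log\frac{2n}{p_Y}+m\theta\log\frac{2n}{\theta}\Bigr)
\]
bits, where the first term is zero if $p_Y=0$. By (\ref{eq:ent}), $p_Y\log(2n/p_Y)\le H(Y)\log4n$. There are at most $n$ classes, so the second terms sum to $O(mn^{-k})$.
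\end{proof}

\begin{corollary}
\label{cor:main}
Fix $c\ge1$ and $0<\epsilon\le1$, and let $K=n^c$. Every binary table can be compressed and decompressed in time $mn^{O(1)}$ using $O(n^\epsilon)\cdot m\,\opt_K+O(m/n^2)+n^{O(1)}$ bits.
\end{corollary}
\begin{proof}
Take $k=\min(n,\lceil2c/\epsilon\rceil)$ and an optimal $K$-partition in Theorem \ref{thm:main}.
\end{proof}

\section{Comparison with LZ77}
\label{sec:lz}

A sliding-window compressor uses more than the frequencies of values. Its dictionary changes with time, and it can copy between different columns or within a record. We show that calibration captures part of this redundancy too.

Following \cite{bfg}, a {\em schedule} is a partition of the columns into ordered {\em batches}. Each batch is read in row-major order and parsed separately. Let $M\ge2$ be an integer. A parsing is {\em $M$-bounded} if every phrase has length at most $M$ and, with its last symbol removed, is empty or also occurs between $1$ and $M$ positions earlier. These are the restrictions of LZ77 with a finite buffer \cite{zl}. We again take $T$ to be binary; expanding $b$-bit symbols multiplies $M$ and the number of phrases by at most $b$.

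Let $N=mn$. Fix any schedule whose batches have $M$-bounded parsings with $z$ phrases in all. Then $N/M\le z\le N$. The following algorithm is given $k$ and $M$, but not the schedule.

\medskip
\centerline{\bf Algorithm SLABS}
\begin{enumerate}
\item Cut $T$ into {\em slabs} of $M^2$ consecutive records. Write any leftover records verbatim.
\item Regard each slab as a single record with $\nu=nM^2$ positions. Choose one uniformly random order of these positions, and write it.
\item Apply PREDICT to the table of slabs, with its $\nu$ columns in that order.
\end{enumerate}

For the analysis, call the part of a batch that lies in one slab a {\em strip}. It is a string of length at least $M^2$, and the strips of a batch occupy the same sequence of positions in every slab. There are at most $N/M^2$ strips. We need a version of a familiar bound on the number of distinct substrings \cite{rrrs}.

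\begin{lemma}
\label{lem:distinct}
For every $\ell\ge1$, the numbers of distinct length-$\ell$ substrings of the strips sum to at most $2z\ell$.
\end{lemma}
\begin{proof}
The leftmost occurrence of a substring in a strip either contains the last symbol of a phrase or starts in the first $M$ positions of the strip. Otherwise it would have an earlier copy in the same strip. There are at most $z\ell$ occurrences of the first kind and at most $M\cdot N/M^2\le z$ of the second.
\end{proof}

\begin{lemma}
\label{lem:lz}
For every integer $1\le\ell\le M$, the expected number of mistakes made by SLABS is
\[
O\Bigl(z\ell+k\nu^{1/k}N\sqrt{(\log\nu)/\ell}\Bigr).
\]
\end{lemma}
\begin{proof}
Generate the random order by giving each position $i$ an independent, uniform time $u_i\in[0,1]$. Put $v_i=\max(u_i,1/\nu)$. An {\em interval} is a sequence of $\ell$ positions that are consecutive in the strips of some batch. There are at most $\nu$ intervals. For distinct intervals $I=(i_1,\ldots,i_\ell)$ and $J=(j_1,\ldots,j_\ell)$ of the same batch, define
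\[
S_{IJ}=\sum_{t:\;u_{j_t}<u_{i_t}}\frac{r_{i_t}x_{j_t}}{v_{i_t}},
\qquad
D_{IJ}=\sum_{t:\;u_{j_t}<u_{i_t}}\frac1{v_{i_t}^2}.
\]
Over the choice of times, the mean of $D_{IJ}$ is
\begin{equation}
\label{eq:var}
\ell\int_0^1\frac{u\,du}{\max(u,1/\nu)^2}=\ell\bigl(\tfrac12+\ln\nu\bigr).
\end{equation}
Let $Z$ be the maximum of $|S_{IJ}|/\sqrt{D_{IJ}}$ over all such pairs, reading $0/0$ as $0$. For fixed times, Lemma \ref{lem:moment} applies to each $S_{IJ}/\sqrt{D_{IJ}}$ with $Q\le1$. Averaging over slabs, we thus have $\E Z^{2k}\le2\nu^2(4k)^{2k}$, and so
\begin{equation}
\label{eq:Z}
(\E Z^2)^{1/2}\le6k\nu^{1/k}.
\end{equation}

Now fix a slab and an interval $I$. Let $\CJ$ be the set of other intervals in the same strip that have the same contents as $I$, and let $s=|\CJ|$. This set does not depend on the times. Let $f_t$ be the fraction of $J\in\CJ$ with $u_{j_t}<u_{i_t}$, taking $f_t=0$ if $s=0$. Call $t$ {\em early} if $f_t<v_{i_t}/2$, and {\em late} otherwise.

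The $s$ positions $j_t$ differ from one another and from $i_t$. Given $u_{i_t}=u$, the number $sf_t$ is therefore binomial with mean $su$. For $s\ge1$, the Chernoff bound shows that $t$ is early with probability at most
\[
\frac1\nu+\int_0^1e^{-su/8}\,du\le\frac{10}{s+1}.
\]
The last bound is trivial for $s=0$. So the early indices contribute at most $10\ell/(s+1)$ to the expectation of $\sum_t|r_{i_t}|$. Summing $1/(s+1)$ over the intervals of a strip counts its distinct length-$\ell$ substrings. By Lemma \ref{lem:distinct}, the early indices of all slabs and intervals contribute at most $20z\ell^2$.

Late indices exist only if $s\ge1$. For $J\in\CJ$ we have $r_{i_t}x_{j_t}=|r_{i_t}|$ by (\ref{eq:sign}). Hence
\[
\sum_{t\text{ late}}|r_{i_t}|
\le2\sum_t\frac{f_t|r_{i_t}|}{v_{i_t}}
=\frac2s\sum_{J\in\CJ}S_{IJ}
\le2Z\Bigl(\frac1s\sum_{J\in\CJ}D_{IJ}\Bigr)^{1/2}.
\]
Average over the slab and the times. By the Cauchy--Schwarz inequality, (\ref{eq:var}), and (\ref{eq:Z}), the result is $O(k\nu^{1/k}\sqrt{\ell\log\nu})$ for each $I$. The late indices of all slabs and intervals contribute at most $N$ times this.

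Every position of a strip lies in exactly $\ell$ intervals, except for at most $2\ell$ positions near its ends. The exceptions number at most $2z\ell$ in all. Dividing the two contributions by $\ell$ and adding the exceptions bounds the expected sum of all $|r_i|$. The number of mistakes is at most twice that sum.
\end{proof}

\begin{theorem}
\label{thm:lz}
Let $2\le k\le n$, $M\ge2$, and $\nu=nM^2$. SLABS is lossless, and it and its decoder run in time $m\nu^{O(k)}$. If some schedule of $T$ has $M$-bounded parsings with $z$ phrases in all, then the expected number of bits written is at most
\[
O\bigl(k\nu^{1/k}\log^{3/2}\nu\bigr)\cdot N^{2/3}z^{1/3}+\nu^{O(k)}.
\]
\end{theorem}
\begin{proof}
Take $\ell=\lceil(N/z)^{2/3}\rceil\le M$ in Lemma \ref{lem:lz}. The expected number of mistakes is then $O(k\nu^{1/k}\sqrt{\log\nu})\cdot N^{2/3}z^{1/3}$. By (\ref{eq:gaps}) with $t=1/M$, each mistake costs $O(\log M)$ bits. Everything else costs $O(N/M)+\nu^{O(k)}$ bits, and $N/M\le z\le N^{2/3}z^{1/3}$. Correctness and running time are inherited from PREDICT.
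\end{proof}

Let $w=N/z$ be the average phrase length, and fix $\epsilon>0$. Taking $k$ to be a large constant, we compress by a factor $\Omega(w^{1/3}/(nM)^\epsilon)$ once $m$ exceeds a polynomial in $nM$.

\section{Complexity of Finding a Partition}
\label{sec:np}

We now show that Problem \ref{pr:part} has no analogue of Corollary \ref{cor:main} unless $\mathrm{P}=\mathrm{NP}$. Since our predictor may be polynomially larger than the dictionaries it competes with, we give the partitioning algorithm the same allowance. We use three known facts.

\begin{itemize}
\item[(a)] For every $\delta>0$, it is NP-hard to approximate the chromatic number of a $v$-vertex graph within a factor $v^{1-\delta}$ \cite{zu}.
\item[(b)] For fixed $s$, a graph with $y$ vertices and no $s$-clique has an independent set of size $\Omega(y^{1/(s-1)})$ that can be found in polynomial time \cite{bh}. Removing such sets repeatedly colors the graph with $O(y^{1-1/s})$ colors.
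\item[(c)] In time polynomial in $b/\eta$, one can construct a multiset $A$ of $O(b^2/\eta^2)$ vectors in $\mathbb{F}_2^b$ on which every nontrivial character has mean at most $\eta$ in absolute value \cite{aghp}. The indicator of a subspace of codimension $d$ is an average of $2^d$ characters, so the subspace contains at most a fraction $2^{-d}+\eta$ of $A$.
\end{itemize}

\begin{theorem}
\label{thm:np}
Fix an integer $c\ge1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm, given a binary table and $K$, always finds a $K^c$-partition of cost at most $n^{1/4}\opt_K$. This holds even if $K$ is bounded by a polynomial in $n$, whose degree depends on $c$.
\end{theorem}
\begin{proof}
Let $G$ be a graph with $v\ge2$ vertices and chromatic number $\chi$. Put $s=4c+1$, $b=(s+1)\lceil\log v\rceil$, $q=2^b$, and $K=q^2$. Take $A$ from (c) with $\eta=1/(2v)$. We write table entries as $0$ and $1$.

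The table has a column $(u,a)$ for each vertex $u$ and each $a\in A$, so $n=O(v^3\log^2v)$. For each $s$-clique $\{u_1,\ldots,u_s\}$ and all $y_1,\ldots,y_s\in\mathbb{F}_2^b$, it has a record with $\langle a,y_i\rangle$ in each column $(u_i,a)$ and $0$ elsewhere. If there are $m_0$ such records, add $m_0+1$ records of zeros and $m_0+1$ records of ones. The table has polynomial size. Each column takes each value in at least a third of the records, so every class has entropy greater than $1/2$.

An independent set meets each clique in at most one vertex. Its columns therefore take at most $v^sq+2\le K$ values. An optimal coloring gives $\opt_K\le2b\chi$. Hence a partition of cost at most $n^{1/4}\opt_K$ has $t\le4bn^{1/4}\chi=O(v^{4/5})\chi$ classes.

Given such a $K^c$-partition, we color $G$ with $O(t^{1/s}v^{1-1/s})$ colors. If $t>v$, use $v$ colors. Otherwise, assign each vertex to a class that contains at least a fraction $1/v$ of its columns. By (c), the corresponding vectors $a$ span a subspace of codimension at most $\log2v$. Their inner products with $y$ thus take at least $q/(2v)\ge\sqrt q$ joint values as $y$ varies. If all vertices of an $s$-clique were assigned to one class, that class would take at least $q^{s/2}>K^c$ values. So each of the $t$ groups of vertices has no $s$-clique. Coloring the groups separately by (b) gives the stated number of colors, by concavity.

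This number is $O(v^{1-1/(5s)})\chi$, and (a) completes the proof.
\end{proof}

\section{Complexity with Statistical Queries}
\label{sec:sq}

A {\em statistical query} of tolerance $\alpha$ specifies a function $f:\{-1,1\}^n\to[-1,1]$ and receives any number within $\alpha$ of $\E f$ \cite{fgrvx,ke}. A {\em trainer} makes such queries, adaptively and with unlimited computation, and returns a prefix code for records.

CALIBRATE is a trainer with $n^{O(k)}$ queries of tolerance $n^{-O(k)}$, if we code a record by the number and positions of its mistakes. By Theorem \ref{thm:class} and (\ref{eq:ent}), the expected length is
\begin{equation}
\label{eq:upper}
O(\log n)\bigl(1+k^2K^{1/k}\opt_K\bigr).
\end{equation}
We show that the factor $K^{\Theta(1/k)}$ is unavoidable for trainers, by the Fourier method of Blum et al.~\cite{bfjkmr}.

Let $W$ be a power of two with $k\le W\le n^{1/6}$, and put $K=W^k$. Evaluate a random polynomial of degree less than $k$ at all points of the field of order $W$, and keep one bit of each result. This gives a distribution $C$ on $\{-1,1\}^W$ that has at most $K$ values and in which any $k$ coordinates are independent and uniform.

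For an order $\pi$ of the $n$ variables, form $\lfloor(n-n/W)/W\rfloor$ consecutive blocks of $W$ variables. The source $D_\pi$ draws the blocks independently from $C$ and makes the remaining variables independent and uniform. Between $n/W$ and $2n/W$ variables remain. Taking them as singleton classes shows that
\begin{equation}
\label{eq:opt}
\opt_K\le(n/W)(\log K+2).
\end{equation}

\begin{lemma}
\label{lem:sq}
Let $D_0$ be the uniform source, and let $f:\{-1,1\}^n\to[-1,1]$. For a uniformly random order $\pi$, the mean of $|\E_{D_\pi}f-\E_{D_0}f|$ is at most $n^{1-k/4}$.
\end{lemma}
\begin{proof}
Pass from $D_0$ to $D_\pi$ by changing one block at a time. At a given step, fix the positions of the blocks already changed, and average $f$ over their values. This leaves a function $g$ of $L\ge n/W$ variables with $|g|\le1$. The next block is a uniformly random injection $\phi$ of $\{1,\ldots,W\}$ into these variables.

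Expand $g$ in its Fourier series. Since $C$ is $k$-wise independent, the step changes the expectation by at most $\sum_{|S|>k}|\hat g(\phi(S))|$, where $S\subseteq\{1,\ldots,W\}$. If $|S|=s$, then $\phi(S)$ is a uniformly random $s$-set. Parseval's identity bounds the mean of $|\hat g(\phi(S))|$ by $\binom Ls^{-1/2}$. Furthermore,
\[
\binom Ws\binom Ls^{-1/2}\le\Bigl(\frac{W^2}{L}\Bigr)^{s/2}\le\Bigl(\frac{W^3}{n}\Bigr)^{s/2}\le n^{-s/4}.
\]
The sum over $s>k$ is at most $n^{-k/4}$, and there are fewer than $n$ steps.
\end{proof}

\begin{theorem}
\label{thm:sq}
Let $16\le k\le W\le n^{1/6}$, with $W$ a power of two, and let $K=W^k$. Consider any trainer, possibly randomized, that makes at most $n^{k/16}$ queries of tolerance $n^{-k/16}$. With probability at least $1-2/n$ over $\pi$ and the trainer's choices, there are valid answers for $D_\pi$ on which it returns a code of expected length at least $n-2$. This length is $\Omega(K^{1/k}/\log K)\cdot\opt_K$.
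\end{theorem}
\begin{proof}
Fix the trainer's random choices, and answer each query by its expectation under $D_0$. The queries and the resulting code are then independent of $\pi$. Let $\Lambda(x)$ be the length of the codeword for $x$, and let $f_0=\min(\Lambda,n)/n$. A prefix code has at most $2^{n-t}$ words of length at most $n-t$. Hence $n\,\E_{D_0}f_0\ge n-\sum_{t\ge1}2^{-t}=n-1$.

Apply Lemma \ref{lem:sq} and Markov's inequality to $f_0$ and to each query. Except with probability
\[
2n^{k/16}\cdot n^{1-k/4}\cdot n^{k/16}\le2/n,
\]
all their expectations under $D_\pi$ are within $n^{-k/16}$ of those under $D_0$. In that case the answers were valid, and $\E_{D_\pi}\Lambda\ge n-1-n^{1-k/16}\ge n-2$. The last assertion follows from (\ref{eq:opt}).
\end{proof}

For $K$ a fixed power of $n$ and large constant $k$, Theorem \ref{thm:sq} and (\ref{eq:upper}) agree up to constant factors in the exponents. In particular, no trainer with polynomially many queries of inverse polynomial tolerance achieves a factor $n^{o(1)}$.

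These sources also bear on the traveling salesman heuristic. Their variables are pairwise independent and uniform. With entropy as the cost, every edge of the graph in \cite{bfg} therefore has weight $2$, whatever $\pi$ is, and a minimum tour carries no information about the classes.

\section{Conclusion}
\label{sec:conc}

For long tables and dictionaries of polynomial size, the compression offered by the best partition can be approached within a factor $O(n^\epsilon)$, although a comparably good partition is NP-hard to find. The only structure required is that each class take few values. Dependence need not be transitive, visible in pairs, or confined to the classes.

The comparison with LZ77 falls short of this. We do not know whether $N^{2/3}z^{1/3}$ in Theorem \ref{thm:lz} can be replaced by $z$, and we prove nothing for unbounded windows. One obstacle is that a few poorly compressible records can dominate the high moments in Lemma \ref{lem:moment}. For the same reason, Theorem \ref{thm:main} counts every value of a class, however rare. It is open whether $K_Y$ can be replaced there by $2^{H(Y)}$.

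Theorem \ref{thm:sq} concerns only statistical queries. A similar bound for all efficient compressors, under a standard cryptographic assumption, remains open. Finally, the polynomials in our algorithms are far too large for practical use. Whether a small selection of residual tests improves compression on real tables is a question for experiment.

\begin{thebibliography}{99}
\small

\bibitem{akn} P.~Abbeel, D.~Koller, and A.~Y. Ng. Learning factor graphs in polynomial time and sample complexity. {\em J. Machine Learning Research}, 7, 2006.

\bibitem{aghp} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. {\em Random Structures and Algorithms}, 3(3), 1992.

\bibitem{bfjkmr} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In {\em Proc. STOC}, 1994.

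\bibitem{bh} R.~Boppana and M.~M. Halld\'orsson. Approximating maximum independent sets by excluding subgraphs. {\em BIT}, 32(2), 1992.

\bibitem{b00} A.~L. Buchsbaum, D.~F. Caldwell, K.~W. Church, G.~S. Fowler, and S.~Muthukrishnan. Engineering the compression of massive tables: An experimental approach. In {\em Proc. SODA}, 2000.

\bibitem{bfg} A.~L. Buchsbaum, G.~S. Fowler, and R.~Giancarlo. Improving table compression with combinatorial optimization. {\em J. ACM}, 50(6), 2003. arXiv:cs/0203018.

\bibitem{bu} D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. {\em Ast\'erisque}, 157--158, 1988.

\bibitem{cl} C.~K. Chow and C.~N. Liu. Approximating discrete probability distributions with dependence trees. {\em IEEE Trans. Information Theory}, 14(3), 1968.

\bibitem{dks} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In {\em Proc. STOC}, 2018.

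\bibitem{cla} A.~Elgohary, M.~Boehm, P.~J. Haas, F.~R. Reiss, and B.~Reinwald. Compressed linear algebra for large-scale machine learning. {\em Proc. VLDB Endowment}, 9(12), 2016.

\bibitem{el} P.~Elias. Universal codeword sets and representations of the integers. {\em IEEE Trans. Information Theory}, 21(2), 1975.

\bibitem{fgrvx} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. {\em J. ACM}, 64(2), 2017.

\bibitem{fnv} P.~Ferragina, I.~Nitto, and R.~Venturini. On optimally partitioning a text to improve its compression. {\em Algorithmica}, 61(1), 2011.

\bibitem{hkrr} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In {\em Proc. ICML}, 2018.

\bibitem{hl} S.~B. Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. In {\em Proc. STOC}, 2018.

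\bibitem{ke} M.~Kearns. Efficient noise-tolerant learning from statistical queries. {\em J. ACM}, 45(6), 1998.

\bibitem{kss} P.~K. Kothari, J.~Steinhardt, and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. In {\em Proc. STOC}, 2018.

\bibitem{mw} A.~Montanari and E.~Weiner. Compressing tabular data via latent variable estimation. arXiv:2302.09780, 2023.

\bibitem{rs} V.~Raman and G.~Swart. How to wring a table dry: Entropy compression of relations and querying of compressed relations. In {\em Proc. VLDB}, 2006.

\bibitem{rrrs} S.~Raskhodnikova, D.~Ron, R.~Rubinfeld, and A.~Smith. Sublinear algorithms for approximating string compressibility. {\em Algorithmica}, 65(3), 2013.

\bibitem{sh} C.~E. Shannon. Prediction and entropy of printed English. {\em Bell System Technical J.}, 30(1), 1951.

\bibitem{sklv} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Prediction with a short memory. In {\em Proc. STOC}, 2018.

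\bibitem{ttv} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In {\em Proc. CCC}, 2009.

\bibitem{vv} B.~D. Vo and K.-P. Vo. Compressing table data with column dependency. {\em Theoretical Computer Science}, 387(3), 2007.

\bibitem{zl} J.~Ziv and A.~Lempel. A universal algorithm for sequential data compression. {\em IEEE Trans. Information Theory}, 23(3), 1977.

\bibitem{zu} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. {\em Theory of Computing}, 3, 2007.

\end{thebibliography}
\end{document}
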